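# Linear Bandits with Offline Data: Minimax Regret for Every Spectrum, Number of Arms and Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits with $K$ arms in the unit ball of $\mathbb R^d$ and horizon $T$, where the learner starts with offline data whose Gram matrix has eigenvalues $\lambda_1\le\dots\le\lambda_d$. Vijayan et al. (2026) proved a regret bound of $\tilde O(\sqrt{d_{\rm eff}T\log(KT)}+d^2)$, and Chandak et al. (2026a) sharpened it using Gaussian width. These bounds are known to be tight only for special spectra, and only up to logarithms. We determine the minimax regret up to universal constants for every spectrum, every $T$ and every $K\ge2d$. Define $\tau$ by $\sum_i(\tau-\lambda_i)_+=T$, and put
$$\kappa=\frac T\tau,\qquad m=\Big\lceil\log\frac{2K}{\lceil\kappa\rceil}\Big\rceil,\qquad D=\sum_{i\le\min\{m,d\}}\min\Big\{1,\frac\tau{\lambda_i}\Big\}.$$
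The minimax expected regret is $\Theta(\min\{T,\sqrt{\kappa DT}\})$. For every $\delta<1/32$, the best guarantee that holds with probability $1-\delta$ is $\Theta(\min\{T,\sqrt{\kappa T(D+\log(1/\delta))}\})$. The upper bounds allow sub-Gaussian noise, have no additive term, and need no condition on the number of offline samples per arm.

## 1 Introduction

A bandit algorithm is often deployed after a pilot study has produced data on the same arms. Such data may determine some directions of the unknown parameter and say little about others. The learner should spend its online rounds on what remains uncertain.

Vijayan et al. (2026) made this precise for linear bandits. They proposed grouping instances by the spectrum of the offline Gram matrix. Their main result (Theorem 4.5) is that their algorithm OOPE has regret $\tilde O(\sqrt{d_{\rm eff}T\log(KT)}+d^2)$ with probability $1-1/T$, where $d_{\rm eff}\le d$ is an effective dimension. Their lower bound uses exponentially many arms and matches in two extreme regimes. With $r\ll d$ unexplored directions, it leaves a gap between $r\sqrt T$ and $\sqrt{drT}$. Chandak et al. (2026a) closed that gap up to logarithms on the Euclidean ball. Two questions remain:

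*What is the minimax regret for an arbitrary offline spectrum? How does the spectrum interact with the number of arms and the confidence level?*

**Current work.** We answer both up to universal constants. Pour the online budget $T$ onto the offline eigenvalues until it reaches a level $\tau$. Then $\kappa=T/\tau$ replaces $d_{\rm eff}$. The number of arms determines how many of the smallest eigenvalues matter, and their total weight $D$ replaces $\log K$.

**Contributions.**

- We give an algorithm, Shortlist Phased Elimination (SPE), whose regret on any finite arm set is at most a constant times $T$ times a trimmed Gaussian width (Theorem 4.6).
- We deduce the bound $O(\sqrt{\kappa T(D+\log(1/\delta))})$ (Corollary 4.7). We also recover the guarantee of OOPE without its $d^2$ term and without its assumption on offline counts (Remark 4.8).
- We prove matching lower bounds for every spectrum, in expectation and at every confidence level $\delta<1/32$ (Proposition 4.11 and Theorem 4.12).

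There are three technical obstacles.

(a) *Sharing offline data between phases.* Elimination needs independent data in each phase. Earlier work obtains it from repeated offline arms or from Gaussian noise. We split an arbitrary dataset using a Kadison–Singer type theorem. The same theorem rounds the online designs, which removes the additive term.

(b) *The maximum estimation error is too large.* We control only the average of the $\lceil\kappa\rceil$ largest errors. A few bad arms then survive each phase. We cap their pulls, and we compare arms with the reward actually earned on a shortlist.

(c) *Lower bounds with few arms.* Our hard instance hides the best arm in one of many blocks. An adaptive learner can locate a nonzero block cheaply (Maiti et al., 2026), so we fill the other blocks with decoys that the offline and online samples together cannot detect.

**Organization of the paper.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the algorithm and the bounds. The proofs are in the Appendix.

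## 2 Related Work

**Offline data in bandits.** For multi-armed bandits, Cheung and Lyu (2024) express the minimax regret through a water level of the offline counts. Our $\tau$ is its spectral analogue. From Vijayan et al. (2026) we take the problem, the log-determinant design that includes the offline matrix, and the use of disjoint offline shares. Chandak et al. (2026b) analyze an optimistic algorithm.

The closest work is Chandak et al. (2026a). They bring Gaussian width into this setting, assume Gaussian noise, and divide the offline information evenly among about $\log_2T$ phases. Their regret bounds match up to logarithms on the unit ball, under equal coverage and under partial coverage. Our bounds match up to constants for all spectra and all $K\ge2d$.

**Online linear bandits.** Lattimore and Szepesvári (2020) describe phased elimination, and Wagenmaker et al. (2021) combine it with Gaussian width. Wang (2026) obtains $O(d\sqrt T)$ regret by letting later phases fail more often, and we use this schedule. A factor $\log(K/d)$ in place of $\log K$ appears in the regret bounds of Ito (2024) and in the identification bounds of Maiti et al. (2026). The latter pass $d$ candidate arms to a multi-armed routine, much as our shortlist does. Our subroutine has a bonus of order $1/n$, as in Simchi-Levi et al. (2022).

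**Lower bound techniques.** Hiding one special block is the method of Ito (2024) and Chase et al. (2025) for bandits with expert advice. Our decoys are in the spirit of channel resolvability (Han and Verdú, 1993). Their analysis uses the Gaussian mixture inequality of Kakade and Ng (2004).

## 3 Preliminaries and Problem Formulation

**Assumption 3.1.** The known arm set $\mathcal A$ spans $\mathbb R^d$, has at most $K$ elements, and is scaled so that $\max_{a\in\mathcal A}\|a\|=1$.

**Assumption 3.2.** Each arm $a$ has a fixed reward distribution with mean $\mu(a)=\langle a,\theta^*\rangle$ and 1-sub-Gaussian noise. All samples are independent. With $\mu^*=\max_a\mu(a)$, the gaps $\Delta(a)=\mu^*-\mu(a)$ are at most 2.

**Assumption 3.3.** The offline data consist of one reward from each arm in a fixed list $x_1,\dots,x_{T_{\rm off}}\in\mathcal A$.

A constant bound on the gaps is also used in the analyses of Vijayan et al. (2026) and Chandak et al. (2026a). Let $\Lambda=\sum_jx_jx_j^\top$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. It may be singular. After seeing the offline data, the learner pulls $a_1,\dots,a_T$ and has regret $R_T=\sum_{t\le T}\Delta(a_t)$.

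**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. The vector $g$ is standard Gaussian, and $e_1,\dots,e_d$ is the standard basis. For weights $n$ on arms, $V(n)=\sum_an(a)aa^\top$.

For $M\succeq0$, let $M^+$ be the pseudoinverse and $M^{+/2}$ its square root. Put $\|v\|_{M^+}^2=\sup_y(2\langle v,y\rangle-y^\top My)$. This equals $v^\top M^+v$ on the range of $M$, is infinite elsewhere, and decreases as $M$ increases.

For a real function $f$ on a finite set $\mathcal B$, define the norm
$$\operatorname{top}_k(f)=\frac1k\max_{S\subseteq\mathcal B,\ |S|\le k}\ \sum_{a\in S}|f(a)|.$$
The polytope $\{z\in[0,1]^{\mathcal B}:\sum_a z(a)\le k\}$ has integral vertices. Hence
$$0\le y\le N/k\ \text{ and }\ \sum_ay(a)\le N\quad\Longrightarrow\quad\sum_ay(a)|f(a)|\le N\operatorname{top}_k(f).\tag{1}$$

**Background.** Besides textbook inequalities, we use two theorems. The first strengthens the theorem of Marcus et al. (2015).

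**Fact 3.4** (Kyng et al., 2020). Let $\xi_i$ be finitely many independent real random variables with finite support, and let $u_i$ be vectors. There are values $y_i$ in the support of $\xi_i$ such that
$$\Big\|\sum_i(y_i-\mathbb E\xi_i)u_iu_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^\top)^2\Big\|^{1/2}.$$

**Fact 3.5** (Talagrand; see Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $U\subset\mathbb R^d$ be finite and contain 0. Suppose that $X_0=0$ and that $X_u-X_v$ is centered and $\|u-v\|$-sub-Gaussian for all $u,v\in U$. For each $t\ge0$, with probability at least $1-2e^{-t}$,
$$\max_{u\in U}X_u\le C\Big(\mathbb E\max_{u\in U}\langle u,g\rangle+\sqrt t\max_{u\in U}\|u\|\Big).$$

## 4 Shortlist Phased Elimination (SPE)

**Spectral quantities.** Let $\tau>0$ be the unique solution of $\sum_i(\tau-\lambda_i)_+=T$. Set
$$\kappa=\frac T\tau,\qquad\beta_i=\frac\tau{\max\{\tau,\lambda_i\}},\qquad m=\Big\lceil\log\frac{2K}{\lceil\kappa\rceil}\Big\rceil,\qquad D=\sum_{i\le\min\{m,d\}}\beta_i.$$
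Since $\kappa=\sum_i(1-\lambda_i/\tau)_+$, we have
$$\#\{i:\lambda_i<\tau\}\ge\lceil\kappa\rceil,\qquad\#\{i:\lambda_i<\tau/2\}\le2\kappa.\tag{2}$$
In particular, $\lceil\kappa\rceil\le d\le K$, $1=\beta_1\ge\beta_2\ge\cdots$, and $1\le D\le m$.

**Exploration designs.** The algorithm works with any family of designs of the following kind.

**Definition 4.1.** Let $k\ge1$ be an integer and let $0<s\le w$, with $k\le1+Ts^2$. The triple $(k,s,w)$ is *admissible* if every nonempty $\mathcal B\subseteq\mathcal A$ has weights $n_{\mathcal B}:\mathcal B\to[0,T/k]$, of total at most $T$, for which $M_{\mathcal B}=\Lambda+V(n_{\mathcal B})$ satisfies
$$\max_{a\in\mathcal B}\|a\|_{M_{\mathcal B}^+}\le s,\qquad\mathbb E\operatorname{top}_k\big((\langle a,M_{\mathcal B}^{+/2}g\rangle)_{a\in\mathcal B}\big)\le w.$$

For $k=1$, the last expectation is the Gaussian width of $\pm M_{\mathcal B}^{+/2}\mathcal B$. For general $k$ we call it the *trimmed width*.

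**Schedule.** SPE takes an admissible triple, its designs, and $\delta\in(0,1]$. Two cases need no phases. If $Ts^2\le1/2$, it always plays an arm that is best for the offline least-squares estimate. Otherwise, if $s^2>2^{-13}$, it plays any fixed arm.

In the remaining *main case*, let $L\ge1$ be the largest integer with $4^{-L}\ge2048s^2$. For $l=1,\dots,L$ put
$$p_l=4^{-(L-l+1)},\qquad T_l=p_lT,\qquad N_l=\lceil4T_l\rceil,\qquad\rho_l=2/\sqrt{p_l},$$
$$u_l=3(L-l+1)+\log(1/\delta),\qquad\epsilon_l=\rho_ls\sqrt{2u_l}.$$
In this case
$$k<3Ts^2,\qquad T_l\ge2048Ts^2>1024,\qquad\sqrt{k/N_l}\le\rho_ls.\tag{3}$$

**Subroutine.** $\mathrm{Index}(\mathcal S,N,u)$ plays a set $\mathcal S$ of at most $k$ arms for $N$ rounds, using only the rewards it collects itself. It pulls each arm once. It then repeatedly pulls an arm maximizing its empirical mean plus $\sqrt{Nu/k}\,/\,n$, where $n$ is that arm's number of pulls so far.

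> **Algorithm 1: SPE, main case.** Take the offline shares $\mathcal D_l$ and the integer designs $y_0$ and $y_{l,\mathcal B}$ from Proposition 4.3. Set $\mathcal A_1=\mathcal A$. For $l=1,\dots,L$, stopping as soon as $T$ pulls have been made:
>
> 1. Pull each arm $a$ exactly $y_0(a)+y_{l,\mathcal A_l}(a)$ times. Let $\hat\theta_l$ be the least-squares estimate from these rewards and $\mathcal D_l$.
> 2. Let $\mathcal S_l$ consist of the $\min\{k,|\mathcal A_l|\}$ arms of $\mathcal A_l$ with the largest values of $\langle a,\hat\theta_l\rangle$.
> 3. Run $\mathrm{Index}(\mathcal S_l,N_l,u_l)$. Let $b_l$ be its average observed reward, and let $\mathcal H_l$ be the set of arms it pulled at least $N_l/(2k)$ times.
> 4. Set $\mathcal A_{l+1}=\mathcal H_l\cup\{a\in\mathcal A_l:\langle a,\hat\theta_l\rangle\ge b_l-2\epsilon_l\}$.

Since $N_L=T$, the phases cover the whole horizon.

### 4.1 Properties and correctness of SPE

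The following lemma rounds a design with no dependence on the dimension or the support size.

**Lemma 4.2 (Rounding).** Let $n_i\ge0$, $H\succeq\sum_in_iv_iv_i^\top$ and $\|v_i\|_{H^+}^2\le1/256$ for all $i$. Let $X\ge\max\{256,\sum_in_i\}$. There are $y_i\in\{\lfloor n_i\rfloor,\lceil n_i\rceil\}$ with
$$-\tfrac12H\preceq\sum_i(y_i-n_i)v_iv_i^\top\preceq\tfrac12H,\qquad\sum_iy_i\le\tfrac32X.$$

An offline sample that is alone in its direction cannot be shared between phases. A small pilot design $y_0$ makes up for all such losses.

**Proposition 4.3 (Sample allocation).** In the main case, the following can be chosen without looking at any reward:

- disjoint subsets $\mathcal D_1,\dots,\mathcal D_L$ of the offline samples, with Gram matrices $\Lambda_l$;
- integer weights $y_0$ on $\mathcal A$, of total at most $1536Ts^2$;
- for each $l$ and each nonempty $\mathcal B\subseteq\mathcal A$, integer weights $y_{l,\mathcal B}:\mathcal B\to[0,T_l/k]$, of total at most $T_l$.

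They satisfy $\Lambda_l+V(y_0)+V(y_{l,\mathcal B})\succ\rho_l^{-2}M_{\mathcal B}$.

**Lemma 4.4 (Subroutine).** Let $N\ge k$ and $u\ge1$. Let $Q$ be the regret of $\mathrm{Index}(\mathcal S,N,u)$ against the best arm of $\mathcal S$, divided by $N$. Then
$$(\mathbb EQ^2)^{1/2}\le7\sqrt{ku/N},\qquad\mathbb P\big(Q>7\sqrt{ku/N}\big)\le2e^{-u}.$$

The proofs are in Appendices A.1–A.3.

### 4.2 Regret bound for SPE

The next lemma bounds the trimmed width by the spectrum. It is proved in Appendix A.4.

**Lemma 4.5.** For every arm set and every offline design, $(\lceil\kappa\rceil,\ 2/\sqrt\tau,\ 6\sqrt{D/\tau})$ is admissible.

**Theorem 4.6 (Regret bound).** For every admissible triple and every $\delta\in(0,1]$, SPE satisfies
$$R_T\le CT\big(w+s\sqrt{\log(1/\delta)}\big)$$
with probability at least $1-\delta$. The same bound holds for $\mathbb ER_T$.

The proof is in Appendix A.5. Substituting Lemma 4.5 gives our spectral bound.

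**Corollary 4.7.** With the triple of Lemma 4.5, SPE has $R_T\le C\sqrt{\kappa T(D+\log(1/\delta))}$ with probability at least $1-\delta$. With $\delta=1$, it has $\mathbb ER_T\le C\sqrt{\kappa DT}$.

**Remark 4.8 (Comparison with earlier bounds).** In our scaling, the effective dimension of Vijayan et al. is $d_{\rm eff}=\min\{d_1,d_2\}$, where
$$d_1=\sum_i\frac1{1+\lambda_i/T},\qquad d_2=T\max_a\|a\|_{\Lambda^+}^2.$$
By (2), $d_1\ge\lceil\kappa\rceil/(1+1/\kappa)\ge\kappa/2$. If $d_2$ is finite, zero weights make $(1,s,s\sqrt{2\log 2K})$ admissible with $s^2=d_2/T$. The better of the two triples therefore gives $R_T\le C\sqrt{d_{\rm eff}T\log(2KT)}$ with probability $1-1/T$. This is their theorem without the $d^2$ term and without their Assumption 3.4. The leading term can also improve polynomially: the spectrum $(0,T,\dots,T)$ has $d_{\rm eff}=(d+1)/2$ and $\kappa=1$.

The untrimmed Gaussian width does not give the sharp rate. Take $\mathcal A=\{e_1,\dots,e_d\}$, $K=d$, $\Lambda=\lambda I$ and $T=\lambda d$. Every design leaves half of the arms with at most $3\lambda$ samples, so the width is at least $c\sqrt{\log(d)/\lambda}$. Here $\tau=2\lambda$ and $D\le2$, so Corollary 4.7 gives regret $O(1/\sqrt\lambda)$ per round.

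**Remark 4.9 (Unknown horizon).** Let primes refer to a horizon $T'\le T$. Then $\kappa'\le\kappa$, $\beta_i'\le\beta_i$ and $m\le m'\le2m\lceil\kappa\rceil/\lceil\kappa'\rceil$. Hence $D'\le Dm'/m$, which gives $\kappa'D'\le4\kappa D$. Restarting SPE on epochs of length $1,2,4,\dots$, each with the full offline dataset, thus gives $\mathbb ER_T\le C\sqrt{\kappa DT}$ for all $T$ at once.

### 4.3 Lower bound for minimax regret

Let $\mathcal P(\lambda,K)$ be the class of instances that satisfy Assumptions 3.1–3.3 and have offline spectrum $\lambda=(\lambda_1,\dots,\lambda_d)$. Vijayan et al. index their classes by $T_{\rm off}$ and $v_i=\lambda_i/T_{\rm off}$, and fix $K=(2d)^d$. We index by $\lambda$ and let $K$ vary. Our hard instances use $\sum_i\lceil\lambda_i\rceil$ offline samples. Define
$$\mathcal R^*=\inf_{\rm Alg}\sup_{\mathcal P(\lambda,K)}\mathbb ER_T,\qquad\mathcal R^*_\delta=\inf_{\rm Alg}\sup_{\mathcal P(\lambda,K)}\inf\{r:\mathbb P(R_T>r)\le\delta\}.$$

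A *probe of energy $E$* for an unknown $x\in\mathbb R^h$ is an adaptive, possibly randomized procedure that makes a bounded number of measurements $Y_t=\langle z_t,x\rangle+\eta_t$. The $\eta_t$ are independent standard Gaussians, and $\sum_t\|z_t\|^2\le E$ on every run.

**Lemma 4.10 (Decoys).** Let $h=1$ or $h\ge400$. There are nonempty finite subsets $\mathcal C_0,\mathcal C_1$ of the unit ball of $\mathbb R^h$ such that:

1. $\mathcal C_1$ consists of at most $e^{h/8}$ unit vectors.
2. $\langle x,y\rangle\le1/2$ and $\|y\|_\infty\le1/2$ for all $x\in\mathcal C_1$ and $y\in\mathcal C_0$.
3. For every probe of energy $(h/32)^2$, the laws of its transcript under the uniform priors on $\mathcal C_0$ and $\mathcal C_1$ are within $1/4$ in total variation.

**Proposition 4.11.** Let $d\ge2$ and $K\ge2d$. Fix any spectrum $\lambda$, any $T\ge1$ and any algorithm.

(i) Some instance in $\mathcal P(\lambda,K)$ has $\mathbb P\big(R_T\ge c\min\{T,\sqrt{\kappa DT}\}\big)\ge1/32$.

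(ii) For each $\delta\in(0,1/16)$, some instance has $\mathbb P\big(R_T\ge c\min\{T,\sqrt{\kappa T\log(1/\delta)}\}\big)>\delta$.

The proofs are in Appendices A.6 and A.7. Together with Corollary 4.7 and the trivial bound $R_T\le2T$, they give the main result.

**Theorem 4.12 (Minimax regret).** For all $d\ge2$, $K\ge2d$, $T\ge1$, $\delta\in(0,1/32)$ and every spectrum $\lambda$,
$$\mathcal R^*\asymp\min\big\{T,\sqrt{\kappa DT}\big\},\qquad\mathcal R^*_\delta\asymp\min\Big\{T,\sqrt{\kappa T\big(D+\log(1/\delta)\big)}\Big\},$$
where $\asymp$ hides only universal constants.

Table 1 evaluates the rate in three cases. In the last row, once $\bar m$ exceeds $\kappa$, the regret grows with $K$ only through the square root of an iterated logarithm.

| Offline spectrum | Order of $\kappa$ | Order of $\sqrt{\kappa DT}$ |
|---|---|---|
| All eigenvalues equal to $\nu$ | $dT/(T+d\nu)$ | $T\sqrt{d\bar m/(T+d\nu)}$ |
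| $r\ge1$ zeros, the rest equal to $\nu\ge T/r$ | $r$ | $\sqrt{rT\min\{r,\bar m\}}+T\sqrt{(\bar m-r)_+/\nu}$ |
| $\lambda_i=\nu i$, with $1\le T/\nu\le d^2$ | $\sqrt{T/\nu}$ | $\kappa\sqrt{T\log(1+\bar m/\kappa)}$ |

*Table 1: Minimax expected regret before truncation at $T$. Here $\bar m=\min\{m,d\}$.*

For $K=(2d)^d$ we have $m\ge d$, and the rate becomes $T\min\{1,(\sum_i1/\max\{\lambda_i,\tau\})^{1/2}\}$.

## 5 Conclusion and Future Work

Two numbers, $\kappa$ and $D$, determine the minimax regret of finite-armed linear bandits with fixed-design offline data, both in expectation and with high probability.

**Future work.** Our lower bound is a worst case over arm sets with a given spectrum. We do not claim that SPE is optimal on each arm set, and the lower bound does not cover $d\le K<2d$. The constants are large, and we make no claim about running time. The polynomial-time signing algorithm of Ezeunala and Jiang (2026) may help with the rounding steps.

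## A Proof of results in Section 4

### A.1 Proof of Lemma 4.2

Let the $\xi_i\in\{\lfloor n_i\rfloor,\lceil n_i\rceil\}$ be independent with means $n_i$, so that $\operatorname{Var}(\xi_i)\le n_i$. Put $u_i=(H^{+/2}v_i,X^{-1/2})\in\mathbb R^{d+1}$. Then $\|u_i\|^2\le1/128$.

Both diagonal blocks of the positive semidefinite matrix $\sum_in_iu_iu_i^\top$ have norm at most 1, so the matrix has norm at most 2. Hence $\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^\top)^2\|\le1/64$. Fact 3.4 gives $y_i$ with $\|\sum_i(y_i-n_i)u_iu_i^\top\|\le1/2$.

Conjugating the upper left block by $H^{1/2}$ gives the matrix inequalities, since each $v_i$ lies in the range of $H$. The lower right entry gives $\sum_iy_i\le\sum_in_i+X/2$. ∎

### A.2 Proof of Proposition 4.3

The range of $M_{\mathcal A}$ contains $\mathcal A$, so $M_{\mathcal A}\succ0$. Put $J=512s^2M_{\mathcal A}$. Every arm satisfies $\|a\|_{J^{-1}}^2\le1/512$.

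**Offline shares.** Consider any subset of the offline samples, with Gram matrix $G$. Apply Lemma 4.2 with all weights equal to $1/2$ and $H=(G+J)/2$. The values $y_i\in\{0,1\}$ split the subset in two. The Gram matrix $G'$ of either part satisfies $G'\succeq G/2-H/2$, that is,
$$G'+J/3\succeq\tfrac14(G+J/3).$$
Split the whole dataset and call one part $\mathcal D_L$. Split the other part to obtain $\mathcal D_{L-1}$, and continue. The share $\mathcal D_l$ results from $L-l+1$ splits, so
$$\Lambda_l\succeq p_l\Lambda-J/3.$$

**Pilot.** Apply Lemma 4.2 to the weights $1024s^2n_{\mathcal A}$, with $H=2J$ and $X=1024Ts^2$. The result $y_0$ has total at most $1536Ts^2$. Since $p_l\ge2048s^2$,
$$V(y_0)\succeq1024s^2(M_{\mathcal A}-\Lambda)-J\succeq J-\tfrac12p_l\Lambda.$$

**Phase designs.** Apply Lemma 4.2 to the weights $\frac12p_ln_{\mathcal B}$, with $H=\frac12p_lM_{\mathcal B}$ and $X=T_l/2$. Its hypotheses hold by (3) and because $2s^2/p_l\le1/1024$. The result has total at most $T_l$, and by (3) each entry is at most $T_l/(2k)+1\le T_l/k$. Moreover,
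$$V(y_{l,\mathcal B})\succeq\tfrac14p_lM_{\mathcal B}-\tfrac12p_l\Lambda.$$

The three lower bounds add up to $\frac14p_lM_{\mathcal B}+\frac23J\succ\rho_l^{-2}M_{\mathcal B}$. ∎

### A.3 Proof of Lemma 4.4

Put $\gamma=\sqrt{ku/N}$ and $x=u/\gamma=\sqrt{Nu/k}$. Let $S_a(n)$ be the sum of the first $n$ noise terms of arm $a$. For $y,z>0$, Ville's inequality for the supermartingale $\exp(\pm2yS_a(n)-2y^2n)$ gives, for either sign,
$$\mathbb P(\exists n:\ \pm S_a(n)\ge ny+z)\le e^{-2yz}.$$
Let $a^\circ$ be a best arm of $\mathcal S$, and define
$$X_a=\sup_{n\ge0}\big(S_a(n)-n\gamma\big),\qquad Y=\sup_{n\ge1}\frac{(-S_{a^\circ}(n)-x)_+}n.$$
The $X_a$ are independent, with $\mathbb P(X_a>z)\le e^{-2\gamma z}$. Also $\mathbb P(Y>y)\le e^{-2xy}$.

The index of $a^\circ$ is always at least $\mu(a^\circ)-Y$. If arm $a$ is pulled $n+1\ge2$ times in all, comparing indices at its last pull gives
$$n\big(\mu(a^\circ)-\mu(a)\big)\le nY+S_a(n)+x\le n(Y+\gamma)+X_a+x.$$
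One further pull of each arm costs at most 2. Summing over arms, and using $kx=N\gamma$ and $k\le N\gamma$, we obtain
$$Q\le Y+4\gamma+\frac1N\sum_aX_a.$$
The tail bounds give $\|Y\|_{L^2}\le1/x\le\gamma$ and $\|\sum_aX_a\|_{L^2}\le k/\gamma\le N\gamma$. This proves the first claim.

For the second, $\mathbb P(Y>\gamma)\le e^{-2u}$. Since $\mathbb Ee^{\gamma X_a}\le2$, we also have $\mathbb P(\gamma\sum_aX_a>k+u)\le e^{-u}$. Finally, $(k+u)/\gamma\le2ku/\gamma=2N\gamma$. ∎

### A.4 Proof of Lemma 4.5

Let $k=\lceil\kappa\rceil$ and $s^2=4/\tau$. The conditions $k\le1+Ts^2$ and $s\le w$ are immediate. Fix $\mathcal B$. If $\mathcal B=\{0\}$, take zero weights. Otherwise proceed as follows.

**The design.** Over all $n\ge0$ on $\mathcal B$, maximize
$$\log\det\big(\Lambda+V(n)\big)-s^2\sum_an(a),$$
with the determinant taken on $\operatorname{range}(\Lambda)+\operatorname{span}(\mathcal B)$. The objective is upper semicontinuous, is finite somewhere, and tends to $-\infty$ as $\sum_a n(a)\to\infty$. So a maximizer $n$ exists. Write $M=\Lambda+V(n)$ and $N=\sum_an(a)$. The first-order conditions give $\|a\|_{M^+}^2\le s^2$ on $\mathcal B$, with equality when $n(a)>0$.

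Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_i$. Then $\nu_i\ge\lambda_i$, $v_i^\top V(n)v_i\le\nu_i$ and $\operatorname{tr}V(n)\le N$. By (2),
$$\frac{4N}\tau=\operatorname{tr}\big(M^+V(n)\big)=\sum_{\nu_i>0}\frac{v_i^\top V(n)v_i}{\nu_i}\le\#\{i:\nu_i<\tau/2\}+\frac{2N}\tau\le\frac{2T+2N}\tau.$$
Thus $N\le T$, which also gives the cap $n\le T/k$ when $k=1$.

If $k\ge2$, then $k\le2\kappa$. For $n(a)>0$, the relation $M\succeq n(a)aa^\top$ gives $n(a)s^2\le1$. So $n(a)\le\tau/4\le T/k$.

**The width.** Let $z_{a,i}=\langle M^{+/2}a,v_i\rangle$. Then $\sum_i\nu_iz_{a,i}^2\le1$ and $\sum_i\tau z_{a,i}^2\le4$. Since $\nu_i+\tau\ge\tau/\beta_i$,
$$\sum_iz_{a,i}^2/\beta_i\le5/\tau.$$
Write $g_i=\langle g,v_i\rangle$ and split $\langle a,M^{+/2}g\rangle=\sum_iz_{a,i}g_i$ after index $\min\{m,d\}$.

By Cauchy–Schwarz, the first part has absolute value at most $\big(\frac5\tau\sum_{i\le\min\{m,d\}}\beta_ig_i^2\big)^{1/2}$ for every $a$. This bound has mean at most $\sqrt{5D/\tau}$.

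The second part, $f(a)$, vanishes if $m\ge d$. Otherwise it is a centered Gaussian with variance at most $5\beta_{m+1}/\tau\le\sigma^2:=5D/(m\tau)$. Pad $f$ with zeros to $K$ entries. For $t>0$, Jensen's inequality gives
$$e^{t\,\mathbb E\operatorname{top}_k(f)}\le\frac1k\sum_a\mathbb Ee^{t|f(a)|}\le\frac{2K}ke^{t^2\sigma^2/2}\le e^{m+t^2\sigma^2/2}.$$
Optimizing over $t$ yields $\mathbb E\operatorname{top}_k(f)\le\sigma\sqrt{2m}=\sqrt{10D/\tau}$. The lemma follows because $\sqrt5+\sqrt{10}<6$. ∎

### A.5 Proof of Theorem 4.6

Write $W=w+s\sqrt{\log(1/\delta)}$.

**Step 1: Estimation error.** Let $\hat\theta$ be the least-squares estimate from a fixed design with invertible Gram matrix $G\succeq\rho^{-2}M_{\mathcal B}$. For $v\in\operatorname{span}(\mathcal B)$, the error $\langle v,\hat\theta-\theta^*\rangle$ is sub-Gaussian with parameter $\|v\|_{G^{-1}}\le\rho\|M_{\mathcal B}^{+/2}v\|$. In particular, $\zeta(a)=\langle a,\hat\theta-\theta^*\rangle$ is $\rho s$-sub-Gaussian for each $a\in\mathcal B$.

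The variable $Z=\operatorname{top}_k(\zeta)$ is the maximum of $\langle v,\hat\theta-\theta^*\rangle$ over the vectors $v=k^{-1}\sum_{a\in S}\pm a$ with $S\subseteq\mathcal B$ and $|S|\le k$. Apply Fact 3.5 to their images under $\rho M_{\mathcal B}^{+/2}$. Since $s\le w$, we get
$$\mathbb P\big(Z>C\rho(w+s\sqrt t)\big)\le2e^{-t},\qquad\|Z\|_{L^2}\le C\rho w.\tag{4}$$

**Step 2: The cases without phases.** If $Ts^2\le1/2$, then $k=1$ and $\operatorname{tr}(M_{\mathcal A}^{-1}V(n_{\mathcal A}))\le1/2$. Hence $\Lambda\succeq M_{\mathcal A}/2\succ0$. The greedy arm has gap at most $2Z$, and (4) with $\rho=\sqrt2$ and $t=\log(2/\delta)$ proves both claims. If $s^2>2^{-13}$, then $R_T\le2T\le CTs$.

From now on we treat the main case. We let all $L$ phases run to completion, which can only increase the regret.

**Step 3: One phase.** Let $a_l^*$ be a best arm of $\mathcal A_l$, with mean $\mu_l^*$, and put $\Gamma_l=\mu^*-\mu_l^*$. Let $\zeta_l$ and $Z_l$ be the quantities of Step 1 for $\hat\theta_l$ and $\mathcal B=\mathcal A_l$.

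For the subroutine in phase $l$, let $Q_l$ be as in Lemma 4.4, let $\bar\mu_l$ be the average mean of its pulls, and put $\bar\eta_l=b_l-\bar\mu_l$. Define
$$U_l=|\zeta_l(a_l^*)|+Z_l+Q_l+|\bar\eta_l|+\epsilon_l,\qquad F_l=\{|\zeta_l(a_l^*)|>\epsilon_l\}\cup\{|\bar\eta_l|>\epsilon_l\}.$$
We claim that on every run,
$$\mu_l^*-\bar\mu_l\le U_l,\tag{5}$$
$$\Gamma_{l+1}\le\Gamma_l+2U_l\mathbf 1_{F_l},\tag{6}$$
$$\operatorname{top}_k\big(\Delta|_{\mathcal A_{l+1}}\big)\le3\Gamma_l+5U_l.\tag{7}$$

If $a_l^*\in\mathcal S_l$, the left side of (5) equals $Q_l$. Otherwise $|\mathcal S_l|=k$, and each $a\in\mathcal S_l$ satisfies $\mu(a)\ge\mu_l^*-|\zeta_l(a_l^*)|-|\zeta_l(a)|$. Averaging gives $\max_{\mathcal S_l}\mu\ge\mu_l^*-|\zeta_l(a_l^*)|-Z_l$, and (5) follows.

Outside $F_l$ we have $\langle a_l^*,\hat\theta_l\rangle\ge\bar\mu_l-\epsilon_l\ge b_l-2\epsilon_l$, so $a_l^*$ survives. On every run, the arms of $\mathcal H_l$ receive at least half of the subroutine's pulls. So $\mathcal H_l$ is nonempty, and $\mu_l^*-\max_{\mathcal H_l}\mu\le2(\mu_l^*-\bar\mu_l)\le 2U_l$. This proves (6).

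For (7), let $\bar\Delta_l=\mu^*-\bar\mu_l\le\Gamma_l+U_l$. The definition of $\mathcal H_l$ gives $\sum_{a\in\mathcal H_l}\Delta(a)\le2k\bar\Delta_l$. Every other survivor satisfies
$$\Delta(a)\le\bar\Delta_l+|\bar\eta_l|+2\epsilon_l+|\zeta_l(a)|.$$
So the left side of (7) is at most $3\bar\Delta_l+|\bar\eta_l|+2\epsilon_l+Z_l\le3\Gamma_l+5U_l$.

**Step 4: Summing over phases.** The choice of $L$ gives $Ls\le2^Ls\le1$ and $p_1<8192s^2$. The regret has four sources.

- All pilot pulls together cost at most $3072LTs^2\le CTs$.
- The design $y_{1,\mathcal A_1}$ costs at most $2T_1\le CTs$.
- By (5), the subroutine in phase $l$ costs at most $5T_l(\Gamma_l+U_l)$.
- By (1) and (7), the design $y_{l+1,\mathcal A_{l+1}}$ costs at most $4T_l(3\Gamma_l+5U_l)$.

Since $\Gamma_1=0$ and $\sum_lp_l\le1$, inequality (6) yields
$$R_T\le CT\Big(s+\sum_{l=1}^L(p_l+\mathbf 1_{F_l})U_l\Big).\tag{8}$$

**Step 5: The final bound.** Put $r_l=\rho_l(w+s\sqrt{u_l})$. With $j=L-l+1$,
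$$\sum_lp_lr_l\le\sum_{j\ge1}2^{1-j}\big(W+s\sqrt{3j}\big)\le CW.\tag{9}$$

Condition on all rewards used before phase $l$. This fixes $\mathcal A_l$ and the design of phase $l$. The rewards in $\mathcal D_l$ have not yet been used, so they are independent of the conditioning. By Proposition 4.3, Step 1 applies with $\rho=\rho_l$.

The variable $\bar\eta_l$ is an average of $N_l$ conditionally 1-sub-Gaussian martingale differences. By (3), it is $\rho_ls$-sub-Gaussian. Since $e^3>16$,
$$\mathbb P(F_l)\le4e^{-u_l}\le4p_l^2.$$
Lemma 4.4 applies conditionally on $\mathcal S_l$, and $\sqrt{ku_l/N_l}\le r_l$ by (3). Together with (4), this gives $\|U_l\|_{L^2}\le Cr_l$. By Cauchy–Schwarz, $\mathbb E[(p_l+\mathbf 1_{F_l})U_l]\le Cp_lr_l$. Now (8) and (9) give $\mathbb ER_T\le CTW$.

The same estimates show that, with probability at least $1-8e^{-u_l}$, the event $F_l$ does not occur and $U_l\le Cr_l$. These failure probabilities sum to at most $8\delta/(e^3-1)<\delta$. On the remaining event, (8) and (9) give $R_T\le CTW$. ∎

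### A.6 Proof of Lemma 4.10

For $h=1$, take $\mathcal C_1=\{1\}$ and $\mathcal C_0=\{0\}$. The KL divergence between the transcripts is at most $1/2048$, and Pinsker's inequality gives property 3. Now let $h\ge400$.

**Step 1: A code.** By Hoeffding's inequality, a point of $\{\pm h^{-1/2}\}^h$ has inner product above $1/2$ with at most a fraction $e^{-h/8}$ of this cube. Greedy selection therefore gives a subset $\mathcal C$ whose distinct points have inner products at most $1/2$. We may take its size $N$ to be even, with $e^{h/8}/2\le N\le e^{h/8}$.

**Step 2: A balanced coloring.** Consider the sets $\{x\in\mathcal C:q(x)>0\}$, where $q$ is a polynomial of degree at most 2. These polynomials form a space of dimension $\binom{h+2}2\le h^2$, so the family has VC dimension at most $h^2$. By the Sauer–Shelah lemma, it has at most $(N+1)^{h^2}$ members.

Pair up the points of $\mathcal C$. Give the two points in each pair opposite signs $\chi$, uniformly and independently across pairs. For each fixed set $S$, Hoeffding's inequality gives
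$$\mathbb P\Big(\Big|\sum_{x\in S}\chi(x)\Big|>\sqrt{Nh^3}\Big)\le2e^{-h^3}.$$
Since $2(N+1)^{h^2}e^{-h^3}<1$, some coloring has $|\sum_{x\in S}\chi(x)|\le\sqrt{Nh^3}$ for every $S$ in the family. Let $\mathcal C_1$ and $\mathcal C_0$ be its two color classes. Properties 1 and 2 hold.

**Step 3: The maximum likelihood.** Fix a probe of energy $E=(h/32)^2$. Let $\mathbb E_0$ denote expectation when the unknown vector is 0. The likelihood ratio of $x$ against 0 is
$$\ell_x=\exp\big(\langle B,x\rangle-\tfrac12x^\top Gx\big),\qquad B=\sum_tY_tz_t,\quad G=\sum_tz_tz_t^\top.$$
Its average over $x\sim N(0,\alpha I)$ is
$$\bar\ell=\det(I+\alpha G)^{-1/2}\max_{x\in\mathbb R^h}\ell_xe^{-\|x\|^2/(2\alpha)}.$$
We have $\log\det(I+\alpha G)\le\alpha E$. With $\alpha=E^{-1/2}$, it follows that $\ell_x\le e^{\sqrt E}\bar\ell$ for every unit vector $x$. Since $\mathbb E_0\bar\ell=1$,
$$\mathbb E_0\max_{x\in\mathcal C}\ell_x\le e^{h/32}.$$

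**Step 4: Total variation.** For every transcript and every $t>0$, the set $\{x\in\mathcal C:\ell_x>t\}$ belongs to the family of Step 2. Integrating over $t$ gives $|\sum_x\chi(x)\ell_x|\le\sqrt{Nh^3}\max_{x\in\mathcal C}\ell_x$. So the total variation distance is
$$\frac1N\,\mathbb E_0\Big|\sum_{x\in\mathcal C}\chi(x)\ell_x\Big|\le\sqrt{h^3/N}\,e^{h/32}\le\sqrt2\,h^{3/2}e^{-h/32}\le\frac14,$$
where the last step uses $h\ge400$. ∎

### A.7 Proof of Proposition 4.11

All noise is standard Gaussian. Every instance contains $d$ *axis arms*. If $\lambda_i>0$, the $i$-th axis arm is $\sqrt{\lambda_i/\lceil\lambda_i\rceil}\,e_i$, and it is sampled $\lceil\lambda_i\rceil$ times offline. If $\lambda_i=0$, it is $e_i$ and is not sampled. Thus $\Lambda=\operatorname{diag}(\lambda)$. We add at most $K-d$ unit vectors as further arms, and all means will lie in $[-1,1]$.

Let $k=\lceil\kappa\rceil$. By (2), $\lambda_i<\tau$ for $i\le k$. Also $T/k\le\tau$ and $\sqrt{\kappa T}=T/\sqrt\tau$.

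**Part (i), Case 1: $\kappa\le16D$.** We use Assouad's method on a weighted hypercube.

Let $j=\lfloor\log_2(K-d)\rfloor\ge1$ and $h=\min\{d,m,j\}$. Since $2K\le4(K-d)<2^{j+3}$, we have $m\le3j$. The $\beta_i$ are nonincreasing, so $D_h:=\sum_{i\le h}\beta_i\ge D/3$, and hence $\kappa\le48D_h$.

Put $\omega_i=\beta_i/D_h$ for $i\le h$. Add the $2^h$ unit vectors $a_\sigma=\sum_{i\le h}\sigma_i\sqrt{\omega_i}\,e_i$, for $\sigma\in\{\pm1\}^h$. Consider the parameters
$$\theta_\sigma=\varepsilon a_\sigma,\qquad\varepsilon=\min\Big\{1,\tfrac1{14}\sqrt{D_h/\tau}\Big\}.$$
Under $\theta_\sigma$, every arm $a$ has gap
$$\varepsilon(1-\langle a,a_\sigma\rangle)\ge\frac\varepsilon2\|a-a_\sigma\|^2\ge\frac\varepsilon2\sum_{i\le h}\omega_i\mathbf 1\{\sigma_i\langle a,e_i\rangle\le0\}.$$

Let $\mathrm{KL}_{\sigma,i}$ and $\mathrm{TV}_{\sigma,i}$ compare the law of all observations under $\theta_\sigma$ with the law after flipping $\sigma_i$. Then
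$$\mathrm{KL}_{\sigma,i}=2\varepsilon^2\omega_i\Big(\lambda_i+\mathbb E_\sigma\sum_t\langle a_t,e_i\rangle^2\Big).$$
We have $\omega_i\lambda_i\le\tau/D_h$, $\omega_i\le1/D_h$ and $\sum_t\|a_t\|^2\le T$. The inequalities of Pinsker and Jensen give
$$\sum_i\omega_i\mathrm{TV}_{\sigma,i}\le\varepsilon\sqrt{\frac\tau{D_h}+\frac T{D_h^2}}\le7\varepsilon\sqrt{\frac\tau{D_h}}\le\frac12.$$

For each $t$ and $i$, the probabilities of a sign error in coordinate $i$ under $\sigma$ and under its flip sum to at least $1-\mathrm{TV}_{\sigma,i}$. Averaging over $\sigma$ shows that some $\sigma$ has $\mathbb E_\sigma R_T\ge\varepsilon T/8$. Since $R_T\le2\varepsilon T$, we get $\mathbb P_\sigma(R_T\ge\varepsilon T/16)\ge1/32$. As $D_h\ge D/3$, this is the claim.

**Part (i), Case 2: $\kappa>16D$.** We have $\beta_i=1$ for $i\le k$, so $m\ge k$ would give $D\ge\kappa$. Therefore $m<k$, $D=m$ and $k>16m$.

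Let $h=m$ if $m\ge400$, and $h=1$ otherwise. In both cases $h\ge D/400$. Form $b=\lfloor k/h\rfloor$ disjoint blocks of $h$ coordinates among the first $k$. Then $b\ge16$ and $b\ge k/(2h)$.

In each block, add a copy of the set $\mathcal C_1$ of Lemma 4.10 as arms. If $h=1$, this adds $k\le d$ arms. Otherwise it adds at most $(k/400)e^m\le2eK/400\le K/2$ arms. Both counts are at most $K-d$. Set
$$\varepsilon^2=\min\Big\{1,\frac h{17\cdot1024\,\tau}\Big\}.$$

Under $\mathbb P_0$, the blocks of $\theta^*$ are independent and uniform on $\varepsilon\mathcal C_0$, and all other coordinates vanish. Let $n_j$ count the online pulls of arms supported in block $j$. Choose $j$ with $\mathbb E_{\mathbb P_0}n_j\le T/b$. By Markov's inequality, the event $\mathcal E=\{n_j\le8T/b\}$ has $\mathbb P_0(\mathcal E)\ge7/8$. Let $\mathbb P_1$ be the same as $\mathbb P_0$, except that block $j$ is uniform on $\varepsilon\mathcal C_1$.

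Write block $j$ of $\theta^*$ as $\varepsilon x$. The following probe for $x$ decides whether $\mathcal E$ occurs. It draws the other blocks itself and simulates the algorithm. It makes one measurement for each offline or online sample in block $j$. It stops at time $T$, or just before $n_j$ would exceed $8T/b$. Its energy is at most
$$\varepsilon^2(h\tau+8T/b)\le17\varepsilon^2h\tau\le(h/32)^2.$$
By property 3 of Lemma 4.10, $\mathbb P_1(\mathcal E)\ge5/8$.

Under $\mathbb P_1$, some arm in block $j$ has mean $\varepsilon$. By property 2, every arm outside that block, including the axis arms, has mean at most $\varepsilon/2$. On $\mathcal E$, at least $T/2$ pulls fall outside the block, so $R_T\ge\varepsilon T/4$. Hence some parameter in the support of the prior has $\mathbb P(R_T\ge\varepsilon T/4)\ge5/8$. As $h\ge D/400$, this is the claim.

**Part (ii).** Let $\varepsilon=\min\{1/2,\sqrt{\log(1/\delta)/(12\tau)}\}$ and $\theta=\varepsilon e_1$.

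- If $k=1$, add the arms $\pm e_1$ and put $\theta'=-\theta$. Here $T\le\tau$.
- If $k\ge2$, add the arms $e_1,\dots,e_k$. Choose $j\in\{2,\dots,k\}$ with $\mathbb E_\theta\sum_t\langle a_t,e_j\rangle^2\le T/(k-1)\le2\tau$, and put $\theta'=\theta+2\varepsilon e_j$.

In both cases, $\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le6\varepsilon^2\tau\le\frac12\log(1/\delta)$.

Let $\mathcal E$ be the event that at least $T/2$ pulls go to positive multiples of $e_1$. The regret is at least $\varepsilon T/2$ on $\mathcal E^c$ under $\theta$, and on $\mathcal E$ under $\theta'$. The Bretagnolle–Huber inequality gives
$$\max\{\mathbb P_\theta(\mathcal E^c),\mathbb P_{\theta'}(\mathcal E)\}\ge\sqrt\delta/4>\delta,$$
since $\delta<1/16$. ∎
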